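# ON THE OSCILLATION CRITERION OF DE LA VALLÉE POUSSIN FOR COMPLEX COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

Suppose that the differential equation

$$x''+g(t)x'+f(t)x=0 \tag{1}$$

has a solution $x\not\equiv0$ for which

$$x(0)=x(h)=0,\qquad h>0, \tag{2}$$

and let $a>0$, $b\ge0$ be constants such that

$$|g(t)|\le a,\qquad |f(t)|\le b\qquad(0\le t\le h). \tag{3}$$

Sharpening a criterion of de la Vallée Poussin [1], Hartman and Wintner [2] proved that

$$1<\frac{ah}{2}+\frac{bh^2}{6},\qquad\qquad 1<\int_0^h|g|\,dt+\frac h4\int_0^h|f|\,dt. \tag{4}$$

They remarked in passing that their proof, unlike the original one, allows the coefficients to be complex.

For *real* coefficients the best forms of (4) have long been known. The least $h$ compatible with (3) is

$$H_0=2\int_0^\infty\frac{du}{1+au+bu^2}, \tag{5}$$

which is infinite if $b=0$; see [1], [3]. Opial [4] obtained

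$$\pi^2\le 2ah+bh^2, \tag{6}$$

and Levin [5] and Fink and St. Mary [6] obtained

$$h\int_0^h|f|\,dt>4e^{-G/2},\qquad\text{where } G=\int_0^h|g|\,dt. \tag{7}$$

What becomes of these three results when the coefficients are complex? This case arises whenever an equation in the complex domain is restricted to a segment (cf. [7]), and it will turn out to govern Euclidean systems as well. It differs from the real case: $x=e^{iat}-1$ returns to $0$ at $h=2\pi/a$, although $f\equiv0$.

The usual tool for systems is an $L^2$-estimate (cf. Mawhin [8]). Multiplying (1) by $\bar x$ and using the integral inequalities of Wirtinger and Opial [9] gives

$$1\le\frac{ah}{4}+\frac{bh^2}{\pi^2}. \tag{8}$$

I know of no better inequality of this form for complex coefficients, and of no determination of the least $h$.

It will be shown that (5) fails for every $a>0$, that (6) nevertheless remains true, and that (7) remains true precisely when $G\le2$.

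Let $H=H(a,b)$ be the greatest lower bound of those $h$ for which there is a complex-valued $x\not\equiv0$, with an absolutely continuous derivative, satisfying (2) and

$$|x''|\le a|x'|+b|x|\quad\text{almost everywhere}. \tag{9}$$

The example above shows that $H\le2\pi/a$. The first assertion determines $H$ by a shooting problem with one parameter $\varphi$ for two complex functions $P,Q$:

$$Q'=P+\frac a2\frac{|Q|}{|P|}\bar P,\qquad P'=-\Big(b+\frac a2\frac{|P|}{|Q|}\Big)\bar Q,\qquad Q(0)=0,\quad P(0)=e^{i\varphi}. \tag{10}$$

**(I)** *There exist $\varphi\in(0,\pi/2)$ and $T>0$ such that $\operatorname{Re}P$ and $\operatorname{Im}Q$ are positive for $0<t<T$ and both vanish at $T$. For any such pair,*

$$H=2T<H_0 .$$

*The value $h=H$ is attained by an equation* (1) *with continuous coefficients for which $|g|\equiv a$, $|f|\equiv b$.*

For weak damping, the failure of (5) is smaller than any power of the damping.

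**(II)** *Let $b>0$, $\varepsilon=a/\sqrt b\le1/10$ and $\theta=\tanh(\pi/2)$. Then*

$$e^{-12}\,\varepsilon\,e^{-4\theta/\varepsilon}\le\sqrt b\,(H_0-H)\le e^{15}\,\varepsilon\,e^{-4\theta/\varepsilon}.$$

**(III)** *For complex coefficients,* (1)–(3) *imply $\pi^2<2ah+bh^2$.*

Thus the $1/4$ in (8) can be replaced by $2/\pi^2$. Neither constant can then be lowered, since $H<H_0$ and $H_0=\pi-a+O(a^2)$ when $b=1$.

**(IV)** *Let $g,f$ be complex and integrable, without the bounds* (3), *and let* (1), (2) *have a solution $x\not\equiv0$. Put $G_1=\int_0^h|\operatorname{Re}g|\,dt$ and $G_2=\int_0^h|\operatorname{Im}g|\,dt$. If $G_2<\pi$, then*

$$h\int_0^h|f|\,dt>4e^{-G_1/2}\cos(G_2/2). \tag{11}$$

*If $G<\pi$, then*

$$h\int_0^h|f|\,dt>\Phi(G)=\begin{cases}4e^{-G/2},&0\le G\le2,\\ 4e^{-\omega\cot\omega}\cos\omega,&2<G<\pi,\end{cases} \tag{12}$$

*where $\omega\in(0,\pi/2)$ is defined by $\omega/\sin\omega=G/2$. These bounds are best possible for each such pair $G_1,G_2$ and each such $G$. Moreover, $\Phi(G)<4e^{-G/2}$ for $2<G<\pi$, and $\Phi(G)\to0$ as $G\to\pi$.*

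**(V)** *The inequalities $h\ge H$,* (III) *and* (12) *hold also when $x$ takes values in Euclidean $n$-space and $g,f$ are matrices, measured in the operator norm. If $F$ is continuous on $[0,h]\times\mathbb R^n\times\mathbb R^n$, if*

$$|F(t,x_1,y_1)-F(t,x_2,y_2)|\le b|x_1-x_2|+a|y_1-y_2|$$

*in the Euclidean norm, and if $h<H$, then $x''=F(t,x,x')$ has exactly one solution with given $x(0)$, $x(h)$. For every $n\ge2$ this can fail when $h=H$.*

So the optimal interval of the scalar theory [3] is too long for systems, and the optimal one is the same in all dimensions $n\ge2$.

The proofs of (I)–(III) enclose $x/x'$ in a moving disc. Invariant discs for a given complex Riccati equation were used by Finster and Smoller [10]. Quadratic enclosures that touch a reachable set along one trajectory are familiar in linear control theory [11]. Here one family of discs must serve for all solutions of (9), and the main point is that it can be chosen so that nothing is lost.

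For a positive function $k(t)$, put

$$\alpha=\frac{ak}{2},\qquad\beta=b+\frac{a}{2k},\qquad\text{so that}\qquad \alpha+\beta s^2=as+bs^2+\frac{a(s-k)^2}{2k}. \tag{13}$$

**Lemma.** *Let $k,u,v$ be positive and continuous for $0<t<\tau$, each asymptotic to $t$ as $t\to0$, and let*

$$u'=1+\alpha+\beta u^2,\qquad v'=1-\alpha-\beta v^2. \tag{14}$$

*Then $H\ge2\tau$.*

Clearly $v<t<u$. The centre $c=(u+v)/2$ and radius $r=(u-v)/2$ of the disc with diameter $[v,u]$ satisfy

$$c'=1+2\beta cr,\qquad r'=\alpha+\beta(c^2+r^2).$$

Let $x\not\equiv0$ satisfy (2) and (9). By Gronwall's inequality, $x$ and $x'$ have no common zero. Hence $w=x/x'$ is defined near $t=0$, and, as long as it is defined, (9) and (13) give

$$|w'-1|\le a|w|+b|w|^2\le\alpha+\beta|w|^2 .$$

Write $w-c=\rho e^{i\psi}$. Almost everywhere on the set where $\rho>r$,

$$\rho'\le\alpha+\beta(c^2+2c\rho\cos\psi+\rho^2)-2\beta cr\cos\psi,$$

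and therefore

$$(\rho-r)'\le\beta\,(2c+\rho+r)(\rho-r).$$

The factor $\beta(2c+\rho+r)$ stays bounded as $t\to0$. Gronwall's inequality gives $\rho\le r$, so that $v\le\operatorname{Re}w\le|w|\le u$. In particular $|x|\le u|x'|$, and so $x'$ cannot vanish before $\tau$.

If $h<2\tau$, it follows that $\operatorname{Re}w(h/2)>0$. The same argument applied to $x(h-t)$ gives $\operatorname{Re}w(h/2)<0$. This contradiction proves the Lemma.

***Ad* (I).** The system (10) is singular at $t=0$. With $Q=tR$, it can be written as

$$R(t)=\frac1t\int_0^t\Big(P+\frac{as}{2}\frac{|R|}{|P|}\bar P\Big)ds,\qquad P(t)=e^{i\varphi}-\int_0^t\Big(bs+\frac a2\frac{|P|}{|R|}\Big)\bar R\,ds .$$

On a short interval independent of $\varphi$, the right sides define a contraction near $R=P=e^{i\varphi}$ in the norm $\max|R|+2\max|P|$. Hence there is a unique local solution. The right sides of (10) are $O(|P|+|Q|)$, so the solution continues as long as $P$ and $Q$ stay away from $0$. The functions $P$ and $Q/t$ depend continuously on $\varphi$, uniformly on any compact interval $[0,t_1]$ of existence.

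Put $k=|Q/P|$, $P=p_1+ip_2$, $Q=q_1+iq_2$. Then (10) becomes

$$q_1'=(1+\alpha)p_1,\quad p_1'=-\beta q_1,\qquad q_2'=(1-\alpha)p_2,\quad p_2'=\beta q_2. \tag{15}$$

For $0<\varphi<\pi/2$, let $(0,\tau)$ be the largest interval on which the solution exists with $p_1>0$ and $q_2>0$. On it $q_1$ and $p_2$ are positive and increasing, and

$$u=q_1/p_1,\qquad v=q_2/p_2$$

satisfy (14). By the Lemma,

$$2\tau\le H\le2\pi/a. \tag{16}$$

Since $|Q|\ge q_1$ and $|P|\ge p_2$, the solution continues beyond $\tau$. Thus at least one of $p_1(\tau)$, $q_2(\tau)$ is zero. Let $S_1$ be the set of $\varphi$ for which only $p_1(\tau)$ is zero, and $S_2$ the set for which only $q_2(\tau)$ is zero.

*Both sets are open.* It suffices to show that the zero in question is simple. For $S_1$ this follows from $p_1'=-\beta q_1<0$. For $S_2$, at $t=\tau$ one has

$$|Q|'=q_1'>0,\qquad |P|\,|P|'=-\beta p_1q_1<0,$$

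so that $\alpha'(\tau)>0$. If $q_2'(\tau)$ were zero, then $\alpha(\tau)=1$ and $q_2''(\tau)=-\alpha'p_2<0$. This would make $q_2$ negative just before $\tau$, which is impossible.

*$S_1$ is not empty.* For $\varphi=\pi/2$ the solution is purely imaginary. Here $k=v$ and $v'=1-av-bv^2$, so the solution exists, with $q_2>0$, for all $t>0$. For $\varphi$ near $\pi/2$, therefore, $q_2>0$ on $(0,\pi/a]$. By (16), such $\varphi$ belong to $S_1$.

*$S_2$ is not empty.* Put $D(u)=1+au+bu^2$. For $\varphi=0$ the solution is real, $k=u$, $u'=D(u)$, and $p_1>0$ for $0\le t<H_0/2$. Moreover,

$$\int_0^{H_0/2}(\alpha-1)\,dt=\int_0^\infty\frac{au/2-1}{D(u)}\,du=+\infty .$$

Choose $t_1<H_0/2$ with $\int_0^{t_1}(\alpha-1)\,dt>0$. For small $\varphi>0$ this inequality persists, and $p_1>0$ on $[0,t_1]$. But $0\le v(t)\le\int_0^t(1-\alpha)\,ds$ for $t\le\tau$. Hence $\tau<t_1$ and $\varphi\in S_2$.

The interval $(0,\pi/2)$ is connected, so some $\varphi$ lies in neither set. Take any such $\varphi$ and write $T=\tau$. Then $p_1(T)=q_2(T)=0$.

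Put $w=Q/P$ and $m=\bar P/P$. Since $|w|=k$, it follows from (10) and (13) that

$$w'=1+(\alpha+\beta k^2)m=1+(a|w|+b|w|^2)m. \tag{17}$$

Now $w(T)$ is purely imaginary and $m(T)=-1$. The definitions

$$w(2T-t)=-\overline{w(t)},\qquad m(2T-t)=\overline{m(t)}$$

therefore extend both functions continuously to $[0,2T]$ and preserve (17). The function $w$ vanishes only at the end points, where $|w|/w$ has the limits $1$ and $-1$. Thus

$$g=am\,|w|/w,\qquad f=bm\,(|w|/w)^2$$

are continuous, have moduli $a$ and $b$, and satisfy $w'=1+gw+fw^2$. Put

$$x=w\exp\Big(-\int_0^t(g+fw)\,ds\Big).$$

Then $x'$ equals the exponential factor, so $x$ satisfies (1), and $x(0)=x(2T)=0$. Together with (16), this proves that $H=2T$ and that $H$ is attained.

Finally, $k^2=(p_1^2u^2+p_2^2v^2)/|P|^2$ shows that $v<k<u$ on $(0,T)$. Also $u\to\infty$ as $t\to T$. By (13) and (14),

$$\frac{u'}{D(u)}=1+\sigma,\qquad\text{where }\sigma=\frac{a(u-k)^2}{2kD(u)}>0. \tag{18}$$

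Integration gives

$$H_0-H=2\int_0^T\sigma\,dt>0. \tag{19}$$

This completes the proof of (I).

The lower estimates of $H$ in (II) and (III) use a simpler choice of $k$. Given $K>0$, write $s_+=\max(s,0)$ and let $u$ solve

$$u'=D(u)+\frac{a}{2K}(u-K)_+^2,\qquad u(0)=0. \tag{20}$$

Let $T_K$ be the time at which $u$ becomes infinite, and put $k=\min(u,K)$. Then the first equation (14) holds.

The second equation (14) has a solution $v\sim t$. Indeed, since $t\beta$ is bounded near $0$, successive approximations solve the last two equations (15) with $q_2(0)=0$, $p_2(0)=1$, and one takes $v=q_2/p_2$. This solution continues in $(0,T_K)$ as long as it is positive.

***Ad* (II).** A change of the unit of $t$ gives

$$H(\nu a,\nu^2b)=H(a,b)/\nu\qquad(\nu>0), \tag{21}$$

and likewise for $H_0$. Hence it can be assumed that $b=1$ and $a=\varepsilon\le1/10$. Put $\Delta=H_0-H$, and note that $T$ and $T_K$ are less than $H_0/2<\pi/2$.

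For either choice of $k$, the function $y=\tanh t-v$ satisfies

$$y'=-(\tanh t+v)\,y+\frac a2\Big(k+\frac{v^2}{k}\Big),\qquad y(0)=0. \tag{22}$$

As long as $v\ge0$, it follows that $y\ge0$ and $v<1$.

*The upper bound.* Use (20) with $\log K=2\theta/a-8$; then $K>2/a$. Suppose that $v$ has a first zero $t_0$ in $(0,T_K)$. There $v'\le0$, so $\alpha\ge1$ and $u\ge2/a$. Since $D(u)\le(1+a/2)(1+u^2)$,

$$t_0\ge\int_0^{2/a}\frac{du}{D(u)}\ge\frac{\pi/2-a/2}{1+a/2}\ge\frac\pi2-2a .$$

Hence $y(t_0)=\tanh t_0\ge\theta-2a$.

On the other hand, $v\le\min(k,1)$ on $(0,t_0]$, and

$$\int_0^{T_K}k\,dt\le\int_0^\infty\frac{\min(u,K)}{1+u^2}\,du\le\log K+\tfrac12\log2+1 .$$

Thus (22) gives

$$y(t_0)\le\frac a2\int_0^{t_0}(k+1)\,dt\le\frac a2(\log K+3)=\theta-\frac{5a}{2},$$

a contradiction. The Lemma now shows that $H\ge2T_K$. Consequently,

$$\Delta\le H_0-2T_K\le2\int_K^\infty\frac{a(u-K)^2}{2Ku^4}\,du=\frac{a}{3K^2}\le e^{15}a\,e^{-4\theta/a}.$$

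*The lower bound.* Use the functions $k,u,v$ of (I). By (22), $y'\ge-2y+ak/2$. Also $y(T)=\tanh T\le\theta$, and $T-t\le1/u(t)$ because $u'\ge u^2$. Hence

$$\int_0^Tk\,e^{-2/u}\,dt\le\int_0^Tk\,e^{-2(T-t)}\,dt\le\frac{2\theta}{a}. \tag{23}$$

Put $L=(a/\Delta)^{1/2}$, which exceeds $1$ by the upper bound, and let $J$ be the $t$-interval on which $1\le u\le L$. For $u\ge1$ one has $D(u)\le u^2+2u\le u^2e^{2/u}$, and so

$$\frac{u\,e^{-2/u}}{D(u)}\ge\frac1u-\frac4{u^2}.$$

By (18), (19) and (23),

$$\log L-4\le\int_Ju\,e^{-2/u}(1+\sigma)\,dt\le\frac{2\theta}{a}+\int_J(u-k)\,dt+\frac{L\Delta}{2}.$$

On $J$ one has $k<u$ and $D(u)\le3u^2$, so that $(u-k)^2\le6u^3\sigma/a$. Moreover, $\int_Ju^3\,dt\le\int_1^Lu\,du\le L^2/2$. Schwarz's inequality gives

$$\int_J(u-k)\,dt\le\Big(\frac6a\cdot\frac{L^2}{2}\cdot\frac\Delta2\Big)^{1/2}=\Big(\frac32\Big)^{1/2}.$$

Since $L\Delta/2=a/(2L)\le1/20$, it follows that $\log L\le2\theta/a+6$. Thus $\Delta=a/L^2\ge e^{-12}a\,e^{-4\theta/a}$.

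***Ad* (III).** By (21), it is enough to prove that $H>\pi$ when

$$\frac{2a}{\pi}+b=1. \tag{24}$$

Use (20) with $K=9/(4a)$. Then $K>4/\pi$ and $\alpha\le9/8$. It will be shown that $v>0$ for $0<t<\min(T_K,\log5)$, and that $T_K>\pi/2$. Since $\log5>\pi/2$, the Lemma will then give $H>\pi$.

As long as $v>0$, (13) gives $v'\le1-av-bv^2$. Since $a+b>1$, this implies $v<1$, and hence $v\le k$. Therefore $\beta v\le b+a/2\le1$, and

$$(e^tv)'\ge e^t(1-\alpha). \tag{25}$$

While $u\le4/\pi$, (20) and (24) give $u'\le1+\pi u/2$. Since $2^{\pi/2}<3$, it follows that $u(\log2)<4/\pi\le2/a$. The function $u$ is convex, so $\alpha\le t/\log2$ on $[0,\log2]$. By (25), $v$ is positive on $(0,\log2]$. It remains positive up to $\min(T_K,\log5)$, because there

$$e^tv\ge\int_0^{\log2}e^s\Big(1-\frac{s}{\log2}\Big)ds-\frac{5-2}{8}=\frac1{\log2}-\frac{11}{8}>0 .$$

It remains to estimate $T_K$. Put $\lambda=b/a^2$. The substitution $z=1/(au)$ in (20) gives

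$$aT_K=\int_0^\infty\frac{dz}{W(z)+\lambda},\qquad W(z)=\begin{cases}\frac{17}{8}z^2+\frac29,&z\le\frac49,\\[2pt] z^2+z,&z\ge\frac49.\end{cases}$$

By (24), $(1+\pi^2\lambda)^{1/2}=\pi/a-1$, so that

$$\frac{\pi a}{2}=\frac{\pi^2/2}{1+(1+\pi^2\lambda)^{1/2}}=\int_0^\infty\frac{\pi s^2\,ds}{(1+s^2)(1+s^2+\pi^2\lambda)} .$$

Let $N(\mu)$ be the inverse function of $W$ for $\mu\ge2/9$. Let

$$N_0(\mu)=(s-\arctan s)/\pi,\qquad s=(\pi^2\mu-1)^{1/2},$$

for $\mu\ge\pi^{-2}$. Put both functions equal to $0$ for smaller $\mu$. The two integrals above are $\int dN/(\mu+\lambda)$ and $\int dN_0/(\mu+\lambda)$. A partial integration gives

$$a\Big(T_K-\frac\pi2\Big)=\int_0^\infty\frac{N-N_0}{(\mu+\lambda)^2}\,d\mu. \tag{26}$$

Direct differentiation shows that

$$\Big(\frac{N_0'}{N'}\Big)^2=\Big(1-\frac1{\pi^2\mu}\Big)\times\begin{cases}\frac{17}{8}\big(1-\frac{2}{9\mu}\big),&\frac29<\mu\le\frac{52}{81},\\[2pt] 1+\frac1{4\mu},&\mu\ge\frac{52}{81}.\end{cases}$$

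This continuous function increases from $0$ on the first interval. It exceeds $1$ on the second, since there $\mu>1/(\pi^2-4)$. Hence $N-N_0$ decreases from $0$ on $(\pi^{-2},2/9)$, then increases, and then decreases for all larger $\mu$. Its limit is $0$, because both functions are $\mu^{1/2}-\frac12+o(1)$. It therefore changes sign exactly once, from negative to positive, at some $\mu_0$.

Since $\mu/(\mu+\lambda)$ is non-decreasing in $\mu$, the integral (26) is at least $\mu_0^2/(\mu_0+\lambda)^2$ times its value for $\lambda=0$. That value is

$$\int_0^\infty\frac{dz}{W}-\frac{\pi^2}{4}=\log\frac{13}{4}+\frac{6}{\sqrt{17}}\arctan\frac{\sqrt{17}}{3}-\frac{\pi^2}{4}>1.17+1.36-2.47>0 .$$

Thus $T_K>\pi/2$, and (III) is proved.

***Ad* (IV).** Put $E(t)=\exp(-\int_0^tg\,ds)$, and let $I(s,t)$ be the integral of $E$ from $s$ to $t$. The argument of $E$ stays in an interval of length at most $G_2<\pi$. Projection on the bisecting direction gives

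$$|I(0,h)|\ge\cos(G_2/2)\int_0^h|E|\,dt>0 .$$

Since $(x'/E)'=-fx/E$, condition (2) yields

$$x(t)=\int_0^h\Gamma(t,s)f(s)x(s)\,ds,\qquad \Gamma(t,s)=\frac{I(0,\min(s,t))\,I(\max(s,t),h)}{I(0,h)\,E(s)} .$$

Put $A=\int_0^s|E|\,dt$ and $B=\int_s^h|E|\,dt$. The variations of $\log|E|$ on $[0,s]$ and $[s,h]$ add up to $G_1$, so that $AB\le s(h-s)e^{G_1}|E(s)|^2$. Therefore

$$\cos(G_2/2)\,|\Gamma(t,s)|\le\frac{AB}{(A+B)|E(s)|}\le\frac{(AB)^{1/2}}{2|E(s)|}\le\frac h4\,e^{G_1/2}.$$

The last inequality is strict for $s\ne h/2$. Choosing $t$ where $|x|$ is greatest gives (11).

The triangle inequality for the vector $(|\operatorname{Re}g|,|\operatorname{Im}g|)$ shows that $G_1^2+G_2^2\le G^2$. Hence (11) implies (12), provided that $\Phi(G)$ is the minimum of

$$4\exp\big(-(G^2/4-\omega^2)^{1/2}\big)\cos\omega,\qquad 0\le\omega\le G/2 .$$

For $0<\omega<G/2$, the logarithmic derivative of this expression is $\omega(G^2/4-\omega^2)^{-1/2}-\tan\omega$, which has the sign of $\omega/\sin\omega-G/2$. So the minimum is at $\omega=0$ if $G\le2$, and only at the root of $\omega/\sin\omega=G/2$ if $2<G<\pi$. This proves (12) and the stated properties of $\Phi$. It also shows that $\Phi$ is decreasing.

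To see that the bounds are best possible, put $\zeta=(-G_1+iG_2)/2$. Let $\chi_1,\chi_2$ be continuous non-negative functions of integral $1$, supported in $(h/2-2\delta,h/2-\delta)$ and $(h/2-\delta,h/2)$ respectively. On $[0,h/2]$ put $g=-\zeta\chi_1$ and $f=\gamma\chi_2$, with $\gamma$ real. Extend them by

$$g(h-t)=-\overline{g(t)},\qquad f(h-t)=f(t).$$

Let $x$ solve (1) with $x(0)=0$, $x'(0)=1$. As $\delta\to0$, uniformly for bounded $\gamma$,

$$x(h/2)\to h/2,\qquad x'(h/2)\to e^\zeta-\gamma h/2 .$$

By the intermediate value theorem, there are values $\gamma=\gamma(\delta)\to(2/h)\operatorname{Re}e^\zeta$ for which $x'/x$ is purely imaginary at $h/2$. Multiply $x$ by a constant so that $x(h/2)=1$. Then $x(t)$ and $\overline{x(h-t)}$ solve the same equation with the same data at $h/2$. They coincide, and so $x(h)=0$.

For these equations $G_1,G_2$ have the prescribed values, $G^2=G_1^2+G_2^2$, and

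$$h\int_0^h|f|\,dt=2\gamma h\to4\operatorname{Re}e^\zeta=4e^{-G_1/2}\cos(G_2/2).$$

Thus neither (11) nor (12) can be improved.

***Ad* (V).** The reduction to the complex case consists in unrolling the cone over the curve $x(t)$ onto a plane. Let $x\not\equiv0$ be a vector function satisfying (2) and $|x''|\le|g||x'|+|f||x|$. Its zeros are simple, so after shortening the interval it can be assumed that $x\ne0$ on $(0,h)$. Write

$$e=\frac{x}{|x|},\qquad \frac{x'}{|x|}=\xi e+p\quad(p\perp e),\qquad \eta=|p|,\qquad d=\frac{x''}{|x|}.$$

Then $e'=p$, and differentiation gives

$$\xi'=\langle d,e\rangle-\xi^2+\eta^2,\qquad \eta\eta'=\langle d,p\rangle-2\xi\eta^2 .$$

Put $z=\xi+i\eta$. Almost everywhere on the set where $\eta>0$,

$$z'+z^2=\langle d,e\rangle+i\langle d,p/\eta\rangle .$$

Almost everywhere on the set where $\eta=0$, one has $\eta'=0$ and $z'+z^2=\langle d,e\rangle$. In both cases $|z'+z^2|\le|d|$. Hence the complex function

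$$X(t)=|x(h/2)|\exp\int_{h/2}^tz\,ds$$

satisfies $|X|=|x|$, $|X'|=|x'|$ and $|X''|\le|x''|$. It extends to $[0,h]$ with an absolutely continuous derivative and vanishes at both ends. Since $|X''|\le|g||X'|+|f||X|$, it solves a scalar equation (1) with measurable coefficients of moduli at most $|g|$ and $|f|$. This transfers $h\ge H$, (III) and, because $\Phi$ is decreasing, (12).

Now let $h<H$, and consider the solutions of $x''=F(t,x,x')$ with a fixed $x(0)$. They exist on all of $[0,h]$, and the difference $y$ of two of them satisfies (9) with $y(0)=0$. The vector functions satisfying (9), $y(0)=0$ and $|y'(0)|=1$ form a compact set in $C^1[0,h]$, by Gronwall's inequality and Arzelà's theorem. None of them vanishes at $h$. Hence $|y(h)|\ge c_0|y'(0)|$ for some constant $c_0>0$.

The continuous map $x'(0)\mapsto x(h)$ is therefore one-to-one and has closed range. Its range is also open, by invariance of domain, and so is all of $\mathbb R^n$.

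For $h=H$ and $n\ge2$, uniqueness fails for the equation constructed in (I), regarded as a real system in the first two coordinates and completed by $x_j''=0$ in the others.
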